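# Validation for regularization operators without grids, truncation or universal kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice by validation of the regularization parameter of spectral learning algorithms. The oracle inequality of Caponnetto and Yao has leading constant 2 and a remainder that grows with the size of the parameter grid, and it relies on truncation at a known bound on the outputs. We prove an inequality with leading constant 1 over the entire regularization path, with no term for the number of parameters. It holds for every bounded kernel, every input distribution and all square integrable outputs, and the estimator remains in the hypothesis space. A variance of the residuals replaces the bound on the outputs. The inequality contains one additional, computable term. We show that this term is negligible for the usual parameter choices, and that no procedure can dispense with it.

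## 1. Introduction

Caponnetto and Yao [6, Theorem 3] select the parameter of a regularization method $f_{\tilde{\mathbf z},\lambda}$ from a finite grid $\Lambda$, using $m^{\mathrm v}$ validation examples. They assume $|y|\le M$, truncate the estimators at $M$, and obtain with probability $1-\delta$ a squared distance from the regression function $f_\rho$ of at most

$$2\min_{\lambda\in\Lambda}\|f_{\tilde{\mathbf z},\lambda}-f_\rho\|_\rho^2+\frac{80M^2}{m^{\mathrm v}}\log\frac{2|\Lambda|}{\delta}.\tag{1}$$

Their a-priori bounds concern the projection $f_{\mathcal H}$ of $f_\rho$ on the closure of the hypothesis space $\mathcal H$. Hence (1) gives adaptation only when $f_{\mathcal H}=f_\rho$, as for universal kernels.

We construct an estimator in $\mathcal H$ whose squared distance from $f_{\mathcal H}$ is, with probability $1-\delta$, at most

$$\inf_{\lambda}\Big\{\|f_{\tilde{\mathbf z},\lambda}-f_{\mathcal H}\|_\rho^2+\tfrac12\,p(f_{\tilde{\mathbf z},\lambda})+\frac{C\,v(f_{\tilde{\mathbf z},\lambda})}{m^{\mathrm v}}\log\frac2\delta\Big\}.\tag{2}$$

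Here $v(f)$ is a variance of the residuals, which need not be known, and $p(f)$ measures the part of $f$ in directions too weak for the sample to resolve. The result covers regularized least-squares and its iterates, the Landweber method and truncated SVD.

Earlier work removes some of the restrictions in (1) separately. Aggregation gives leading constant 1 for bounded finite families [1, 9], and [14] treats heavy tails by truncation. These results retain $\log|\Lambda|$, and recent analyses of validated spectral methods still use finite grids [15]. Truncation also takes the estimator out of $\mathcal H$, so that a small risk no longer implies closeness to $f_{\mathcal H}$. Mendelson [12] treats general classes under a uniform integrability condition on the class. The Lepskii rule of [5] needs no truncation, but loses a multiplicative factor. The closest result is that of Bellec and Yang [3], who build on Kneip [8]. They obtain leading constant 1 without a grid term, for fixed design, in-sample error and Gaussian noise of known variance. To our knowledge, (2) is the first such inequality for the prediction error under an arbitrary input distribution, and the first that needs only second moments.

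Section 2 describes the geometry of the regularization path and the size of $p$ (Theorem 1). Section 3 gives the validation procedure, the main result (Theorem 2), its corollaries, and lower bounds (Theorem 3). Sections 4 and 5 contain the proofs of the theorems.

## 2. Geometry of the regularization path

Let $\mathcal H$ be the separable RKHS of a bounded measurable kernel $K$ on $X$, scaled so that $K(x,x)\le1$. Unmarked norms and inner products are those of $\mathcal H$, and $\|f\|_\infty\le\|f\|$. Our only standing assumption on the probability measure $\rho$ on $X\times\mathbb R$ is $\int y^2d\rho<\infty$. The letter $C$ denotes absolute constants, and all selections below are understood to be measurable. Put

$$T=\int K_x\otimes K_x\,d\rho_X,\qquad g=\int yK_x\,d\rho,\qquad \mathcal E(f)=\|f-f_{\mathcal H}\|_\rho^2 .$$

For $f,h\in\mathcal H$ we have $\langle g-Tf,h\rangle=\langle f_{\mathcal H}-f,h\rangle_\rho$. Hence, for every $t>0$,

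$$\mathcal E(f)=\langle f,Tf\rangle-2\langle g,f\rangle+\|f_{\mathcal H}\|_\rho^2,\qquad \|(T+t)^{-1/2}(g-Tf)\|^2\le\mathcal E(f).\tag{3}$$

As in [6], the training set $\tilde{\mathbf z}$ has $\tilde m$ independent inputs, of which the first $m$ are labelled. For $\lambda\in(0,1]$ the estimators are

$$f_{\tilde{\mathbf z},\lambda}=G_\lambda(T_{\tilde{\mathbf x}})g_{\mathbf z},\qquad T_{\tilde{\mathbf x}}=\frac1{\tilde m}\sum_{i\le\tilde m}K_{x_i}\otimes K_{x_i},\qquad g_{\mathbf z}=\frac1m\sum_{i\le m}y_iK_{x_i}.$$

We call $\{f_{\tilde{\mathbf z},\lambda}:0<\lambda\le1\}$ the *path*. With suprema over $\lambda\in(0,1]$ and $t\in[0,1]$, let

$$A=\sup|(t+\lambda)G_\lambda(t)|,\qquad B_r=\sup_{0\le a\le r}\sup|1-tG_\lambda(t)|(t/\lambda)^a .$$

We always assume $A<\infty$. Following [8], the method is *ordered* if $G_\lambda(t)$ is non-increasing in $\lambda$ for every $t$. All the methods listed after (2) are ordered.

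We write $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$ and $f^{\rm ls}_\lambda=(T+\lambda)^{-1}g$. We also write $C_r=\|L_K^{-r}f_{\mathcal H}\|_\rho\in[0,\infty]$, where $L_K$ is the integral operator of $K$ on $\mathcal L^2(X,\rho_X)$. The *noise level* is the smallest $\sigma\in[0,\infty]$ such that

$$\int(y-f_{\mathcal H}(x))^2h(x)^2d\rho\le\sigma^2\|h\|_\rho^2\qquad\forall h\in\mathcal H.$$

If $f_{\mathcal H}=f_\rho$ and $|y|\le M$, then $\sigma\le M$.

Fix a *resolution* $\mu\in(0,1]$, and let $Q$ be the spectral projector of $T_{\tilde{\mathbf x}}$ on $[0,\mu)$. Define

$$\|f\|_\mu^2=\langle f,(T+\mu)f\rangle,\qquad \|f\|_{\tilde{\mathbf x}}^2=\langle f,(T_{\tilde{\mathbf x}}+\mu)f\rangle,\qquad p(f)=\mu\|Qf\|^2 .$$

The last two quantities are computable from the training inputs. For an operator $S$ put

$$\Gamma(S)=\|(T+\mu)^{-1/2}(S-T)(T+\mu)^{-1/2}\|,$$

and let $\Omega$ be the event $\Gamma(T_{\tilde{\mathbf x}})\le\frac12$.

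Distances and closed balls refer to $\|\cdot\|_{\tilde{\mathbf x}}$. A set is *$\epsilon$-separated* if its points are at mutual distances greater than $\epsilon$. We say that $\mathcal F\subset\mathcal H$ has *dimension at most $d$* if, for every $R>0$, every $R/2$-separated subset of $\mathcal F$ in a ball of radius $R$ has at most $2^d$ points. This is the local metric dimension of Le Cam and Birgé (see [4]). A finite set has dimension at most $\log_2|\mathcal F|$.

**Theorem 1.**

*i) For every training set, the path of an ordered method is bounded and has dimension at most $4$. A union of $L$ such paths has dimension at most $4+\log_2L$.*

*ii) Let $|y|\le M$ and $k\ge1$. On $\Omega$, outside an event of probability at most $e^{-k}$, every $\lambda$ satisfies*

$$p(f_{\tilde{\mathbf z},\lambda})\le12A^2M^2\frac{\mu}{\lambda^2}\Big(\frac km+\mu\Big).\tag{4}$$

*iii) If $\tilde m=m\ge1/\mu$, then every $\lambda$ satisfies*

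$$\mathbb E\big[1_\Omega\,p(f_{\tilde{\mathbf z},\lambda})\big]\le48A^2\frac{\mu^2}{\lambda^2}\Big(\mathcal E(f^{\rm ls}_\mu)+\frac{\sigma^2\mathcal N(\mu)}m\Big).\tag{5}$$

Part i) is the property of ordered smoothers that underlies [3, 8]. To interpret (5), note that $\mathcal E(f^{\rm ls}_\mu)$ and $\mu\mathcal N(\mu)$ increase with $\mu$. So for $\lambda\ge\mu$ its right side is at most $48A^2\mu/\lambda$ times the usual bias–variance expression $\mathcal E(f^{\rm ls}_\lambda)+\sigma^2\mathcal N(\lambda)/m$.

## 3. Adaptation

The validation set is independent of $\tilde{\mathbf z}$ and consists of an odd number $k$ of independent blocks. Each block has $\tilde n\ge3$ i.i.d. inputs, of which the first $n\ge1$ are labelled. We put $\theta=n/\tilde n$, so that $\theta=1$ is ordinary supervised validation. We assume

$$m^{\mathrm v}=kn\le m,\qquad \tilde m^{\mathrm v}=k\tilde n\le\tilde m,\qquad \mu=c_0\frac{\log\tilde n}{\tilde n}\le1,\tag{6}$$

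where $c_0$ is an absolute constant fixed in Section 4.2. Let $S_b$ and $g_b$ be the analogues of $T_{\tilde{\mathbf x}}$ and $g_{\mathbf z}$ for block $b$, and set

$$R_b(f)=\langle f,S_bf\rangle-2\langle g_b,f\rangle,\qquad \operatorname{Med}(f,h)=\operatorname*{median}_{b\le k}\,\big(R_b(f)-R_b(h)\big).$$

Let $\mathcal F\subset\mathcal H$ be a nonempty bounded set of finite dimension in the above sense, determined by $\tilde{\mathbf z}$. Such a set is totally bounded. The procedure first compares the elements of $\mathcal F$ in pairs and then averages them.

*Comparison.* For $j\in\mathbb Z$ let $\mathcal F_j$ be a maximal $2^j$-separated subset of $\mathcal F$. Let $\pi_jf$ be a point of $\mathcal F_j$ nearest to $f$, so that $\|f-\pi_jf\|_{\tilde{\mathbf x}}\le2^j$. Put $\Delta(f,f)=0$. If $2^{j-1}<\|f-h\|_{\tilde{\mathbf x}}\le2^j$, put

$$\Delta(f,h)=\sum_{i\le j}\operatorname{Med}(\pi_{i-1}f,\pi_if)+\operatorname{Med}(\pi_jf,\pi_jh)-\sum_{i\le j}\operatorname{Med}(\pi_{i-1}h,\pi_ih).\tag{7}$$

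The series converge absolutely, because each $R_b$ is Lipschitz on $\mathcal F$. The function $\Delta$ is antisymmetric and estimates $\mathcal E(f)-\mathcal E(h)$. Each chain stops at the scale of the distance between $f$ and $h$, which is why the global size of $\mathcal F$ will play no role.

*Averaging.* Put

$$\Phi(f,h)=\Delta(f,h)+\tfrac12\big(p(f)-p(h)\big)+\tfrac1{12}\|f-h\|_{\tilde{\mathbf x}}^2 .$$

On the finite set $\mathcal F^N=\bigcup_{|j|\le N}\mathcal F_j$ choose a probability vector $\nu$, with mean $\hat f_N=\sum_f\nu_ff$, such that

$$\sum_f\nu_f\Phi(f,h)\le\frac16\sum_f\nu_f\|f-\hat f_N\|_{\tilde{\mathbf x}}^2\qquad\forall h\in\mathcal F^N.\tag{8}$$

Such a vector exists. By Kakutani's theorem, the correspondence $\nu\mapsto\operatorname{argmax}_{\nu'}\sum_{f,h}\nu_f\nu'_h\Phi(f,h)$ has a fixed point. There the left side of (8) is at most $\sum_{f,f'}\nu_f\nu_{f'}\Phi(f,f')$, which by antisymmetry equals the right side.

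The final estimator $f_{\mathbf z^{\rm tot}}$ is any limit point of $(\hat f_N)$ in the closed convex hull of $\mathcal F$, which is compact. If $\mathcal F$ is finite, it suffices to solve (8) once on $\mathcal F$. This is a convex feasibility problem, since the right side of (8) is concave in $\nu$.

Comparison by medians of means comes from [11], and robust mean estimates are summed along chains in [2]. When $\Delta$ is a difference of empirical risks, (8) is the optimality condition of a criterion of $Q$-aggregation type [9]. The form (8) lets us use the local comparisons (7), which need not be differences of any single function.

The remainder in our bound involves

$$v(f)=\sup_{\|h\|_\mu\le1}\int\big(\theta(y-f(x))^2+(1-\theta)y^2\big)h(x)^2\,d\rho .$$

This is always finite, because $\|h\|_\infty^2\le\|h\|_\mu^2/\mu$.

**Theorem 2.** *Assume (6). Let $\mathcal F$ have dimension at most $d\ge1$ for every training set, and let $k\ge16d$. Then, with probability at least $1-3e^{-k}$,*

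$$\mathcal E(f_{\mathbf z^{\rm tot}})\le\inf_{f\in\mathcal F}\Big\{\mathcal E(f)+\tfrac12p(f)+C\,\frac{v(f)\,k}{m^{\mathrm v}}\Big\}.\tag{9}$$

*If $\theta=1$, then on the same event*

$$\mathcal E(f_{\mathbf z^{\rm tot}})\le\inf_{f\in\mathcal F}\Big\{\Big(1+\frac C{\log n}\Big)\mathcal E(f)+\tfrac12p(f)\Big\}+C\,\frac{\sigma^2k}{m^{\mathrm v}}.\tag{10}$$

For the path of an ordered method, take the least odd $k\ge64\vee\log(3/\delta)$. Then (9) is (2). Choosing among $L$ ordered methods as well adds a multiple of $\log L$ to $k$. A method that is not ordered, such as the $\nu$-method, can be used on a grid with $d=1\vee\log_2|\Lambda|$. In that case the grid term remains, while the other improvements persist.

Unlike the rule of [6], the procedure takes the confidence level as an input and returns an average of points of the path. Its constants are large, and we have not optimized them.

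In the corollaries, $\mathcal F$ is the path of an ordered method and $k\ge64$. The first one returns to the assumptions of (1) and removes $p$ and $v$.

**Corollary 1.** *Let $|y|\le M$ and $f_{\mathcal H}=f_\rho$, and put $\lambda_0=c_0\log\tilde n/\sqrt{\tilde n}$. With probability at least $1-4e^{-k}$,*

$$\|f_{\mathbf z^{\rm tot}}-f_\rho\|_\rho^2\le\Big(1+\frac C{\log\tilde n}\Big)\inf_{\lambda_0\le\lambda\le1}\|f_{\tilde{\mathbf z},\lambda}-f_\rho\|_\rho^2+C(1+A^2)\frac{M^2k}{m^{\mathrm v}} .$$

*Proof.* Conditioning on $x$ gives $v(f)\le M^2+\theta\mathcal E(f)/\mu$, and $\theta k/(m^{\mathrm v}\mu)=1/(c_0\log\tilde n)$. For $\lambda\ge\lambda_0=\mu\sqrt{\tilde n}$ we have $\mu/\lambda^2\le1$ and $\mu^2/\lambda^2\le1/\tilde n\le k/m^{\mathrm v}$. Hence the right side of (4) is at most $24A^2M^2k/m^{\mathrm v}$. Now apply (9), whose proof establishes it on an event contained in $\Omega$. □

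The a-priori choices of [6, Theorem 2] satisfy $\lambda\ge\tilde m^{-1/2}$. For fixed $k$ and $\tilde m^{\mathrm v}\ge\tilde m/\log m$, this is the range of Corollary 1 up to logarithmic factors.

Under these assumptions nothing need be lost for smaller $\lambda$ either. One can use separate validation examples to aggregate the truncation of $f_{\mathbf z^{\rm tot}}$ with the estimator of [6]. By [1] or [9], the result matches the better of the two up to a term of order $M^2\log(2/\delta)/m^{\mathrm v}$.

The next corollary extends the consistency result [6, Corollary 1] to all bounded kernels and to unbounded outputs.

**Corollary 2.** *Let $B_r<\infty$ for some $r>0$, let $\theta=1$, and let $k,n\to\infty$ as $m\to\infty$. Then $\|f_{\mathbf z^{\rm tot}}-f_{\mathcal H}\|_\rho\to0$ in probability, for every $\rho$ with $\int y^2d\rho<\infty$.*

*Proof.* Given $\epsilon>0$, choose $h\in\mathcal H$ with $\mathcal E(h)\le\epsilon^2$. Then fix $\lambda$ with $3B_r\lambda^{r\wedge1/2}\|h\|\le\epsilon$. For large $m$ we have $\mu\le\lambda$, and so $T+\lambda\preceq2(T_{\tilde{\mathbf x}}+\lambda)$ on $\Omega$. From

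$$f_{\tilde{\mathbf z},\lambda}-h=G_\lambda(T_{\tilde{\mathbf x}})(g_{\mathbf z}-T_{\tilde{\mathbf x}}h)-\big(\mathrm{Id}-G_\lambda(T_{\tilde{\mathbf x}})T_{\tilde{\mathbf x}}\big)h$$

we obtain, on $\Omega$,

$$\|f_{\tilde{\mathbf z},\lambda}-h\|_\rho\le2A\|(T+\lambda)^{-1/2}(g_{\mathbf z}-T_{\tilde{\mathbf x}}h)\|+\epsilon .$$

By the law of large numbers and (3), the right side tends in probability to a limit no greater than $(2A+1)\epsilon$. For $f=f_{\tilde{\mathbf z},\lambda}$, the other two terms of (9) tend to zero in probability, because

$$p(f)\le\frac{\mu A^2\|g_{\mathbf z}\|^2}{\lambda^2},\qquad \frac{v(f)}n\le\frac{\int(y-f(x))^2d\rho}{c_0\log n}.$$

Since $\epsilon$ is arbitrary, the claim follows. □

The last corollary transfers a-priori rates to $f_{\mathbf z^{\rm tot}}$ with no asymptotic loss in the constant, whether or not $f_{\mathcal H}=f_\rho$.

**Corollary 3.** *Fix $k$, $r>0$, $s\in(0,1]$, and $\rho$ with $C_r<\infty$ and $\mathcal N(\lambda)=O(\lambda^{-s})$. Let $m^{\mathrm v}\ge m/\log m$ and $\tilde m^{\mathrm v}\ge\tilde m/\log m$. Assume one of the following:*

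*a) $|y|\le M$ and $\tilde m\ge m^{2/(2r+s)}$;*

*b) there are no unlabelled examples, $\sigma<\infty$ and $2r+s>1$.*

*Then for every sequence $\lambda_m\asymp m^{-1/(2r+s)}$, with probability at least $1-4e^{-k}$,*

$$\mathcal E(f_{\mathbf z^{\rm tot}})\le(1+o(1))\,\mathcal E(f_{\tilde{\mathbf z},\lambda_m})+o\big(m^{-\frac{2r}{2r+s}}\big).$$

*Proof.* Write $f=f_{\tilde{\mathbf z},\lambda_m}$ and $\epsilon_m=m^{-2r/(2r+s)}$. Note that $m^{-1+o(1)}=o(\epsilon_m)$. The spectral theorem gives

$$\mathcal E(f^{\rm ls}_\mu)\le C_r^2\mu^{2r\wedge2},\qquad \mathcal E(f^{\rm ls}_\mu)+\mu\|f^{\rm ls}_\mu\|^2\le C_r^2\mu^{2r\wedge1}.$$

In case a), $\mu\le m^{o(1)}(m^{-1}\wedge\lambda_m^2)$. Hence $\mu^{2r\wedge1}=o(\epsilon_m)$, and (4) gives $p(f)\le m^{-1+o(1)}$. The weight in the definition of $v$ is at most $2y^2+2\theta f(x)^2$. Splitting $f=f^{\rm ls}_\mu+(f-f^{\rm ls}_\mu)$, we get

$$\frac{v(f)}n\le\frac{2M^2}n+\frac8{\tilde n\mu}\big(\mathcal E(f)+C_r^2\mu^{2r\wedge1}\big),$$

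and (9) gives the claim.

In case b), $\mu=m^{-1+o(1)}$, so $\mu/\lambda_m\to0$ and $\mathcal E(f^{\rm ls}_\mu)=O(\epsilon_m)$. The right side of (5) is then $O((\mu/\lambda_m)^{2-s}\epsilon_m)=o(\epsilon_m)$. Apply Markov's inequality at level $e^{-k}$, and then (10). □

For $r+s\ge\frac12$ and $B_r<\infty$, case a) is the setting of the second part of [6, Corollary 2] without the universality assumption. A-priori bounds in the range of case b) are given, under further moment conditions, in [10] and, for regularized least-squares, in [13].

Finally, we show that the last two terms of (2) are needed.

**Theorem 3.** *Let $\tilde m=m\ge m^{\mathrm v}$. Below, $\hat f$ is an arbitrary estimator based on the training and validation sets.*

*i) Consider truncated SVD, and let $\sigma>0$ and $\delta\le e^{-512}$. There is a kernel such that, for every $\hat f$, some $\rho$ with noise level $\sigma$ gives, with probability at least $\delta$,*

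$$\mathcal E(\hat f)\ge2\inf_\lambda\mathcal E(f_{\tilde{\mathbf z},\lambda})+\frac{\sigma^2\log(1/\delta)}{64m}.$$

*ii) Consider regularized least-squares, and let $16\le N\le\sqrt m/32$. There are a strictly positive definite kernel on a finite set and a grid $\Lambda$ of $N$ points such that, for every $\hat f$, some $\rho$ with $|y|\le1$ gives, with probability at least $\frac14$,*

$$\mathcal E(\hat f)\ge2\min_{\lambda\in\Lambda}\mathcal E(f_{\tilde{\mathbf z},\lambda})+\frac{\log N}{32m}.$$

Thus, when $m^{\mathrm v}\asymp m$, the remainder in (10) has the optimal order. Moreover, no procedure satisfies (9) or (10) with $p$ deleted, even for bounded outputs and universal kernels.

## 4. Proofs of Theorems 1 and 2

**4.1.** We first compare the norms introduced in Section 2.

**Proposition 1.** *On $\Omega$, every $f\in\mathcal H$ satisfies*

$$\|f\|_\mu^2\le2\|f\|_{\tilde{\mathbf x}}^2,\qquad \|Qf\|^2\le4\mu\|(T+\mu)^{-1/2}f\|^2,\qquad \|f\|_{\tilde{\mathbf x}}^2\le6\|f\|_\rho^2+3p(f).$$

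*Proof.* On $\Omega$ we have $T+\mu\preceq2(T_{\tilde{\mathbf x}}+\mu)$, which is the first inequality. It implies $Q\preceq2\mu(T_{\tilde{\mathbf x}}+\mu)^{-1}\preceq4\mu(T+\mu)^{-1}$, which is the second.

Let $a=\langle f,T_{\tilde{\mathbf x}}f\rangle$. The definition of $Q$ gives $\mu\|f\|^2\le a+p(f)$. On $\Omega$ we also have $a\le\frac32\|f\|_\rho^2+\frac12\mu\|f\|^2$. Together these give $a\le3\|f\|_\rho^2+p(f)$. The third inequality follows from $\|f\|_{\tilde{\mathbf x}}^2\le2a+p(f)$. □

*Proof of Theorem 1.* **Step 1: Part i).** The vector $g_{\mathbf z}$ lies in the range of the finite rank operator $T_{\tilde{\mathbf x}}$, and $|G_\lambda(t)|\le A/t$. So the path is bounded.

Suppose that $\lambda_1<\dots<\lambda_N$, with $N\ge2$, give $R/2$-separated points $f_1,\dots,f_N$ in a ball of radius $R$. Each increment $f_i-f_{i+1}$ has the form $\psi_i(T_{\tilde{\mathbf x}})g_{\mathbf z}$ with $\psi_i\ge0$. The increments therefore have nonnegative inner products for $\|\cdot\|_{\tilde{\mathbf x}}$, and

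$$(N-1)\frac{R^2}4<\sum_i\|f_i-f_{i+1}\|_{\tilde{\mathbf x}}^2\le\|f_1-f_N\|_{\tilde{\mathbf x}}^2\le4R^2 .$$

Hence $N\le16$. For $L$ paths the bound is $16L$.

**Step 2: Part ii).** Since $Q$ commutes with $G_\lambda(T_{\tilde{\mathbf x}})$,

$$p(f_{\tilde{\mathbf z},\lambda})\le\mu A^2\lambda^{-2}\|Qg_{\mathbf z}\|^2.\tag{11}$$

We have $\mathbb E\|g_{\mathbf z}-g\|\le M/\sqrt m$, and changing one example changes this norm by at most $2M/m$. By the bounded differences inequality, with probability at least $1-e^{-k}$,

$$\|g_{\mathbf z}-g\|^2\le M^2(1+\sqrt{2k})^2/m\le6M^2k/m .$$

On $\Omega$, Proposition 1 and (3) give $\|Qg\|^2\le4\mu\|f_{\mathcal H}\|_\rho^2\le4\mu M^2$. Inserting both bounds in (11) proves (4).

**Step 3: Part iii).** Let $\xi=g_{\mathbf z}-(T_{\tilde{\mathbf x}}+\mu)f^{\rm ls}_\mu$. This is the centred empirical mean of $(y-f^{\rm ls}_\mu(x))K_x$.

Let $\ell(x)=\|(T+\mu)^{-1/2}K_x\|^2\le1/\mu$. For an orthonormal basis $(e_i)$ of $\mathcal H$ and $h_i=(T+\mu)^{-1/2}e_i$, we have $\ell=\sum_ih_i^2$ and $\sum_i\|h_i\|_\rho^2=\mathcal N(\mu)$. Using $m\mu\ge1$, we find

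$$\mathbb E\|(T+\mu)^{-1/2}\xi\|^2\le\frac1m\int(y-f^{\rm ls}_\mu)^2\ell\,d\rho\le\frac{2\sigma^2\mathcal N(\mu)}m+2\mathcal E(f^{\rm ls}_\mu).$$

Since $\mu f^{\rm ls}_\mu=g-Tf^{\rm ls}_\mu$, Proposition 1 and (3) give, on $\Omega$,

$$\|Q(T_{\tilde{\mathbf x}}+\mu)f^{\rm ls}_\mu\|^2\le4\|Q\mu f^{\rm ls}_\mu\|^2\le16\mu\,\mathcal E(f^{\rm ls}_\mu).$$

Thus $\|Qg_{\mathbf z}\|^2\le8\mu\|(T+\mu)^{-1/2}\xi\|^2+32\mu\,\mathcal E(f^{\rm ls}_\mu)$ on $\Omega$, and (11) yields (5). □

**4.2.** We use the following matrix Bernstein inequality from [7]. Let $X_1,\dots,X_N$ be i.i.d. centred symmetric matrices with $\|X_i\|\le b$, $\|\mathbb EX_i^2\|\le V$ and $\operatorname{Tr}\mathbb EX_i^2\le VD$. For $u>0$, the largest eigenvalue of their mean exceeds $\sqrt{2Vu/N}+bu/(3N)$ with probability at most $Du/(e^u-u-1)$.

**Proposition 2.** *Let $S$ be the empirical operator of $N$ independent inputs, and let $0<\gamma\le1$. Then*

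$$\mathbb P[\Gamma(S)>\gamma]\le4\mu^{-1}e^{-\gamma^2N\mu/8}.$$

*Proof.* The operators $X_i=\pm(T+\mu)^{-1/2}(K_{x_i}\otimes K_{x_i}-T)(T+\mu)^{-1/2}$ satisfy $\|X_i\|\le1/\mu$ and $\mathbb EX_i^2\preceq\mu^{-1}T(T+\mu)^{-1}$. So their finite dimensional compressions satisfy the hypotheses above with $b=V=D=1/\mu$.

Take $u=\gamma^2N\mu/4$ and let the compressions increase to $\mathcal H$. We obtain the bound $2\mu^{-1}u/(e^u-u-1)$, which is at most $2\mu^{-1}e^{-u/2}$ for $u\ge2.6$. For $u<2.6$ the claimed bound exceeds one. □

From now on $\gamma=96^{-2}$ and $c_0=80/\gamma^2$. By (6), $\mu^{-1}\le\tilde n$ and $\tilde m\mu\ge c_0k\log\tilde n$. Proposition 2 then gives

$$\mathbb P[\Gamma(S_b)>\gamma]\le4\tilde n^{-9}\le2^{-12},\qquad \mathbb P[\Omega^c]\le e^{-k}.\tag{12}$$

The next proposition is the main estimate. It controls all comparisons with a fixed element at once.

**Proposition 3.** *Under the assumptions of Theorem 2, fix a training set in $\Omega$ and $h\in\mathcal F$. With probability at least $1-2e^{-k}$ over the validation set,*

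$$\big|\Delta(f,h)-\mathcal E(f)+\mathcal E(h)\big|\le\frac1{12}\|f-h\|_{\tilde{\mathbf x}}^2+2^{33}\,\frac{v(h)}n\qquad\forall f\in\mathcal F.\tag{13}$$

*Proof.* **Step 1: One block.** Put $Z_b=(S_b-T)h-(g_b-g)$. By (3), for $a,a'\in\mathcal H$,

$$R_b(a)-R_b(a')-\mathcal E(a)+\mathcal E(a')=\langle a-a',(S_b-T)(a+a'-2h)\rangle+2\langle a-a',Z_b\rangle.\tag{14}$$

For $u\in\mathcal H$, the variable $-\langle u,Z_b\rangle$ is the centred version of

$$\frac1n\Big[\sum_{i\le n}(y_i-\theta h(x_i))u(x_i)-\theta\sum_{n<i\le\tilde n}h(x_i)u(x_i)\Big],$$

where the sums run over block $b$. The terms are independent, and

$$(y-\theta h)^2+\theta(1-\theta)h^2=\theta(y-h)^2+(1-\theta)y^2 .$$

With $w^2=2v(h)/n$, Proposition 1 therefore gives

$$\mathbb E\langle u,Z_b\rangle^2\le v(h)\|u\|_\mu^2/n\le w^2\|u\|_{\tilde{\mathbf x}}^2 .$$

**Step 2: One median.** Let $\zeta(u)$ be the $\lceil k/4\rceil$-th largest of the numbers $|\langle u,Z_b\rangle|$. Chebyshev's inequality and the independence of the blocks give, for $t\ge1$,

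$$\mathbb P\big[\zeta(u)>4tw\|u\|_{\tilde{\mathbf x}}\big]\le2^k(4t)^{-k/2}=t^{-k/2}.\tag{15}$$

By (12), outside an event of probability at most $2^k2^{-3k}\le e^{-k}$, at most $k/4$ blocks have $\Gamma(S_b)>\gamma$. Assume this from now on. Then for every $u$, more than half of the blocks satisfy both $\Gamma(S_b)\le\gamma$ and $|\langle u,Z_b\rangle|\le\zeta(u)$. By (14) and Proposition 1, all $a,a'$ satisfy

$$\big|\operatorname{Med}(a,a')-\mathcal E(a)+\mathcal E(a')\big|\le2\gamma\|a-a'\|_{\tilde{\mathbf x}}\|a+a'-2h\|_{\tilde{\mathbf x}}+2\zeta(a-a').\tag{16}$$

**Step 3: All links.** For $i\le j$, let $\mathcal L_{ij}$ be the set of pairs in $(\mathcal F_{i-1}\cup\mathcal F_i)\times\mathcal F_i$ whose two points lie within distance $2^{j+1}$ of $h$.

By the definition of dimension, the part of $\mathcal F$ in any ball is covered by $2^d$ balls of half the radius. Iterating, its part within distance $2^{j+1}$ of $h$ is covered by $2^{(j-i+3)d}$ balls of radius $2^{i-2}$. Each of these contains at most one point of $\mathcal F_{i-1}$ and at most one of $\mathcal F_i$. Hence

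$$|\mathcal L_{ij}|\le2^{1+2(j-i+3)d}.$$

If $w=0$, then almost surely $\zeta(a-a')=0$ for all these pairs, and the terms involving $\zeta$ below vanish. Otherwise choose $j_0\in\mathbb Z$ with $2^{19}w\le2^{j_0}<2^{20}w$, and consider the event

$$\zeta(a-a')\le64\,w\,\|a-a'\|_{\tilde{\mathbf x}}\,2^{(j-i)/2+|j-j_0|}\qquad\forall\, i\le j,\ \ \forall(a,a')\in\mathcal L_{ij}.\tag{17}$$

By (15) and $k\ge16d\ge16$, it fails with probability at most

$$2^{1+6d-2k}\sum_{l\ge0}2^{l(2d-k/4)}\sum_{j\in\mathbb Z}2^{-|j-j_0|k/2}\le3\cdot2^{-13k/8}\le e^{-k}.$$

**Step 4: Summation along the chain.** Let $2^{j-1}<\|f-h\|_{\tilde{\mathbf x}}\le2^j$. If each $\operatorname{Med}(a,a')$ in (7) is replaced by $\mathcal E(a)-\mathcal E(a')$, the sum telescopes to $\mathcal E(f)-\mathcal E(h)$, because $\mathcal E$ is continuous. So it suffices to add up the errors (16).

At each level $i\le j$, formula (7) has two pairs of length at most $\frac32\,2^i$. At level $j$ it has one further pair, of length at most $3\cdot2^j$. The pairs at level $i$ belong to $\mathcal L_{ij}$, have total length at most $6\cdot2^i$, and satisfy $\|a+a'-2h\|_{\tilde{\mathbf x}}\le2^{j+2}$.

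The first terms of (16) therefore add up to at most

$$2\gamma\cdot12\cdot2^j\cdot2^{j+2}=4^j/96 .$$

By (17), the second terms add up to at most

$$128\,w\,2^{|j-j_0|}\sum_{i\le j}6\cdot2^i\,2^{(j-i)/2}\le2^{12}w\,2^{j+|j-j_0|}.$$

This is at most $4^j/96$ when $j\ge j_0$, and at most $2^{32}w^2$ when $j<j_0$. Since $4^j/48\le\|f-h\|_{\tilde{\mathbf x}}^2/12$, we obtain (13). □

*Proof of Theorem 2.* Fix a training set in $\Omega$, and put

$$\Psi(h)=\mathcal E(h)+\tfrac12p(h)+2^{33}v(h)/n .$$

Take $h\in\bigcup_N\mathcal F^N$ and assume (13). For any $N$ with $h\in\mathcal F^N$, let $\nu$ be the vector in (8), and let $W=\sum_f\nu_f\|f-\hat f_N\|_\rho^2$.

Since $p$ is a nonnegative quadratic form, $\sum_f\nu_fp(f-\hat f_N)\le\sum_f\nu_fp(f)$. Thus (8) and the third inequality of Proposition 1 give

$$\sum_f\nu_f\Phi(f,h)\le W+\tfrac12\sum_f\nu_fp(f).$$

On the other hand, (13) and the definition of $\Phi$ give $\mathcal E(f)\le\Psi(h)+\Phi(f,h)-\frac12p(f)$ for every $f\in\mathcal F$. Averaging over $\nu$, we find

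$$\mathcal E(\hat f_N)=\sum_f\nu_f\mathcal E(f)-W\le\Psi(h).$$

This holds for all large $N$ on the same event. Hence $\mathcal E(f_{\mathbf z^{\rm tot}})\le\Psi(h)$ with conditional probability at least $1-2e^{-k}$.

Minkowski's inequality gives $|\sqrt{v(f)}-\sqrt{v(h)}|\le\|f-h\|$, so $\Psi$ is continuous. Since $\bigcup_N\mathcal F^N$ is dense in $\mathcal F$, each event $\{\mathcal E(f_{\mathbf z^{\rm tot}})\le\inf_{\mathcal F}\Psi+1/l\}$, $l\ge1$, has conditional probability at least $1-2e^{-k}$. These events decrease, so the same holds for their intersection. Together with (12) and $1/n=k/m^{\mathrm v}$, this proves (9).

If $\theta=1$, the splitting $y-f=(y-f_{\mathcal H})+(f_{\mathcal H}-f)$ gives $v(f)\le2\sigma^2+2\mathcal E(f)/\mu$. Since $n\mu=c_0\log n$, (10) follows. □

## 5. Proof of Theorem 3

In both constructions the marginal $\rho_X$ is fixed, so unlabelled inputs carry no information. There are at most $2m$ labelled examples.

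**Step 1: Part i).** Let $X$ be a single point and $K=\frac12$. The path of truncated SVD consists of $0$ and the mean $\bar y$ of the training labels. Let $y$ be Gaussian with variance $\sigma^2$ and mean $0$ or $\epsilon$, where $\epsilon^2=\sigma^2\log(1/\delta)/(8m)$. The corresponding laws of the data satisfy $\mathrm{KL}(\mathbb P_\epsilon\|\mathbb P_0)\le\frac18\log(1/\delta)$.

Let $E=\{|\hat f|>\epsilon/2\}$. If $\mathbb P_0[E]\ge\delta$, the claim holds for mean zero, where the infimum over the path vanishes. Otherwise the data processing inequality gives

$$\mathbb P_\epsilon[E]\le\frac{\mathrm{KL}(\mathbb P_\epsilon\|\mathbb P_0)+\log2}{\log(1/\delta)}\le\frac14 .$$

By Chebyshev's inequality, $(\bar y-\epsilon)^2\le4\sigma^2/m\le\epsilon^2/16$ with $\mathbb P_\epsilon$-probability at least $\frac34$. Hence $\mathcal E(\hat f)-2\mathcal E(\bar y)\ge\epsilon^2/8$ with probability at least $\frac12$, which proves i).

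**Step 2: The construction for ii).** We make the path pass close to $N$ equidistant functions. Put $\epsilon^2=\log N/(4m)$ and

$$u_l=\frac{2N\epsilon}m(e_l-e_{l-1}),\qquad1\le l\le N,$$

where $(e_l)$ is the standard basis of $\mathbb R^N$ and $e_0=0$. Let $\tau>0$ be small and let $I$ be a large integer.

The set $X$ consists of $I$ copies of each *type*, a type being either a vector $\omega\in\{-1,1\}^N$ or an index $l\in\{1,\dots,N\}$. The types $\omega$ share mass $\frac12$ uniformly, each type $l$ has mass $1/(2N)$, and the copies of a type are equally likely. Define

$$K(x,x')=\phi(x)\cdot\phi(x')+a(x)1_{x=x'},$$

where $(\phi,a)=(\tau\omega,\frac12)$ on type $\omega$, and $(\phi,a)=(\tau^{2l+2}u_l,\tau^{2l+4})$ on type $l$. The kernel is strictly positive definite, so $f_{\mathcal H}=f_\rho$. For small $\tau$ it satisfies $K(x,x)\le1$.

For $1\le j\le N$ define $\rho_j$ as follows. On type $\omega$ the label is $\pm1$ with mean $\epsilon\omega_j$, and on the types $l$ it equals $\tau$. The grid consists of the points $\lambda_j=\tau^{2j+5}/m$.

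**Step 3: Error of the path.** Suppose that the training inputs are distinct, and let $m_l$ be the number of type $l$. Write $f_{\tilde{\mathbf z},\lambda_j}=\sum_ic_iK_{x_i}$ and $\beta=\sum_ic_i\phi(x_i)$. Away from the training inputs, $f_{\tilde{\mathbf z},\lambda_j}(x)=\beta\cdot\phi(x)$. The normal equations $(a(x_i)+m\lambda_j)c_i+\beta\cdot\phi(x_i)=y_i$ imply

$$\Big(\mathrm{Id}+\sum_i\frac{\phi(x_i)\phi(x_i)^\top}{a(x_i)+m\lambda_j}\Big)\tau\beta=\sum_i\frac{\tau y_i\,\phi(x_i)}{a(x_i)+m\lambda_j}.$$

As $\tau\to0$, the matrix on the left tends to the identity. On the right, an example of type $\omega$ contributes $O(\tau^2)$. An example of type $l$ contributes $u_l\,\tau^{2l+4}/(\tau^{2l+4}+\tau^{2j+5})$, which tends to $u_l1_{l\le j}$. So, uniformly in the sample and in $I$,

$$\tau\beta\to b_j=\sum_{l\le j}m_lu_l=\epsilon e_j+\epsilon\sum_{l\le j}\eta_l(e_l-e_{l-1}),\qquad\eta_l=\frac{2Nm_l}m-1 .$$

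Away from the training inputs, the estimator thus tends to $b_j\cdot\omega$ on type $\omega$ and to $0$ on the types $l$.

We have $\mathbb E|b_j-\epsilon e_j|^2\le4\epsilon^2\sum_l\mathbb E\eta_l^2\le8\epsilon^2N^2/m$. Since $N\le\sqrt m/32$, Markov's inequality gives $|b_j-\epsilon e_j|^2\le\epsilon^2/16$ with probability at least $\frac78$. The limiting squared error away from the training inputs is then at most $\epsilon^2/32$.

On the training inputs the estimator is bounded by $1+\sqrt m$, because its empirical risk is at most that of the zero function. These inputs have total mass at most $m/I$, and for large $I$ they are distinct with probability at least $\frac78$. We can therefore fix $\tau$ and $I$ so that, under every $\rho_j$,

$$\mathbb P\big[\mathcal E(f_{\tilde{\mathbf z},\lambda_j})\le\epsilon^2/16\big]\ge\tfrac34.\tag{18}$$

**Step 4: Error of an arbitrary estimator.** The regression functions of the measures $\rho_j$ are at mutual distance $\epsilon$ in $\mathcal L^2(X,\rho_X)$. Let $\rho_0$ be defined like $\rho_j$, but with fair signs as labels on the types $\omega$. Then $\mathrm{KL}(\rho_j\|\rho_0)\le\epsilon^2/2$, so the divergence for the whole sample is at most $\frac14\log N$.

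By Fano's inequality, under some $\rho_j$ we have $\mathcal E(\hat f)\ge\epsilon^2/4$ with probability at least $1-\frac14-\log2/\log N\ge\frac12$. Together with (18), this gives

$$\mathcal E(\hat f)-2\,\mathcal E(f_{\tilde{\mathbf z},\lambda_j})\ge\frac{\epsilon^2}8=\frac{\log N}{32m}$$

with probability at least $\frac14$. □
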